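\documentclass[12pt]{article}
\usepackage{natbib,amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{Dimension-Free Minimal Penalties for Tuning Convex Shrinkage Estimators under Non-Gaussian Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much a BIC-type criterion must charge per fitted parameter when it tunes a convex penalized least squares estimator, such as the group Lasso in a high-dimensional varying coefficient model. The errors are i.i.d.\ with mean zero and finite variance $\sigma^2$, and the $M$ candidate penalties do not depend on them. For a charge $a$ and any $0<\delta<1$, we prove an oracle inequality for loss plus complexity that holds for every design and any number of covariates. Its remainder is of order $a\log M+n\Delta((1-\delta)a)$, where $\Delta$ is an explicit functional of the error law. For every error law, Lasso examples show that a remainder of order $n\Delta((1+\delta)a)$ is unavoidable once it exceeds a multiple of $(a+\sigma^2)\log n$. Hence the minimal dimension-free charge is exactly twice the essential supremum of the Stein kernel. It exceeds Mallows' $2\sigma^2$ for every non-Gaussian law. We also show that the dependence on the error law disappears when leverages are balanced. The ordinary BIC then asymptotically minimizes loss plus complexity over $n^{o(1)}$ candidates of dimension at most $n/\log n$, provided this minimum is $o_p(n)$ and the spline dimension is at most $n^c$ with $c<1$.

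\textbf{keywords:} BIC; Group Lasso; Minimal penalty; Oracle inequality; Stein kernel; Varying coefficient models.
\end{abstract}

\section{Introduction}
Suppose the data follow the varying coefficient model
\begin{equation}\label{eqn:model}
Y_i=\mu_i+\epsilon_i,\qquad \mu_i=\sum_{j=1}^pX_{ij}\beta_{0j}(t_i),\qquad i=1,\ldots,n,
\end{equation}
where $p$ may be far larger than $n$. \cite{lian10} expands each coefficient in $K$ B-splines, computes a group Lasso estimator, and then uses two adaptive penalties to find the zero and the constant coefficients. The tuning parameters are chosen by a BIC whose complexity term is multiplied by $C_n=\sqrt{\log(pK)}$. That paper points out that the factor is somewhat arbitrary. It also reports that the ordinary BIC works better for the initial estimator, and leaves the data-driven tuning of that estimator without a theory. Its errors are only assumed to have four moments. This raises the question of what the complexity term has to pay for when the errors are not Gaussian.

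The usual answer is the number of competing models. This leads to the modified criteria of \cite{chenchen08}, \cite{wanglileng09}, \cite{fantang13} and \cite{wangkimli13}. In the last two, which allow exponentially many covariates, the charge per parameter grows like a power of $\log p$. These works aim at exact model selection. The standard argument bounds the residual sum of squares of a shrinkage estimator below by that of its least squares refit, and so makes no use of the shrinkage.

Under Gaussian errors, shrinkage is known to offset the effect of searching \citep{zou07,tibtaylor12,lockhart14}, and \cite{bellec21} prove oracle inequalities for Lipschitz estimators tuned by Stein's unbiased risk estimate. Minimal penalties are known for projections and linear smoothers with Gaussian errors \citep{birge07,arlot09}. For moderately sized families of linear estimators, moment conditions can replace normality \citep{li87,baraud00}. The work closest to ours is \cite{fathi22}, which uses Stein kernels and zero-bias distributions to study shrinkage and the bias of Stein's risk estimate under non-Gaussian errors. We know of no earlier result that identifies the necessary and sufficient charge for nonlinear estimators under a general error law.

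We obtain three results, for finite families of convex penalties that do not depend on the errors. First, we prove an oracle inequality for every design and every i.i.d.\ error law with finite variance. The dimension $p$ does not appear in its remainder, and the error law enters through one integral $\Delta$. Second, we show by Lasso examples that $\Delta$ is the right quantity for each individual law, up to constants, a factor near one in its argument and a logarithmic additive term. This gives the exact minimal penalty. It also shows that the robustness of Mallows' $C_p$ to the error law does not extend from linear estimators to the Lasso: for every non-Gaussian law it fails on some designs with $p=O(n)$. Third, we show that under a leverage condition, a finite variance and a slowly growing charge are enough. The condition holds in (\ref{eqn:model}) for bounded covariates with sparse eigenvalues bounded below. Under mild growth conditions this justifies $C_n=1$ for the initial estimator.

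Section 2 describes the estimators and the criteria. Section 3 states the results for arbitrary designs, and Section 4 treats designs with balanced leverage. Section 5 works out several error laws and Section 6 concludes. All proofs are in the Appendix.

\section{Penalized estimation and BIC-type criteria}
We condition on the covariates throughout, so that $\mu$ is a fixed vector. It is otherwise arbitrary, and spline approximation error needs no separate treatment. Let $B_1,\ldots,B_K$ be B-splines that sum to one, and let $Z$ be the $n\times pK$ matrix with entries $X_{ij}B_k(t_i)$. For $\lambda$ in a set $\Lambda$, let
\begin{equation}\label{eqn:min}
\hat b_\lambda\in\arg\min_b\ \frac12\|Y-Zb\|^2+P_\lambda(b),\qquad \hat\mu_\lambda=Z\hat b_\lambda .
\end{equation}
The double penalty of \cite{lian10} is
\[
P_\lambda(b)=n\lambda_1\sum_{j=1}^pw_{1j}\|b_j\|+n\lambda_2\sum_{j=1}^pw_{2j}\|b_j\|_c,
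\]
where $\|b_j\|_c$ is the distance from the block $b_j\in R^K$ to the constant vectors. The group Lasso has $w_{1j}=1$ and $\lambda_2=0$. If $b$ has $d_1$ nonzero constant blocks and $d_2$ nonconstant blocks, its number of parameters is $d(b)=d_1+Kd_2$.

Theorems \ref{thm:upper} and \ref{thm:lev} apply more generally. The matrix $Z$ can be arbitrary. We fix any finite family of linear subspaces of the coefficient space, called models, that includes $\{0\}$ and the whole space, and $d(b)$ is the smallest dimension of a model containing $b$. Write $d_\lambda=d(\hat b_\lambda)$. By a \textit{Lasso problem} we mean the case $P_\lambda(b)=\lambda\|b\|_1$, with columns of arbitrary lengths and $d(b)$ the number of nonzero entries. If a Lasso solution is not unique, we take any solution whose active columns are linearly independent.

For a charge $a>0$, define
\begin{equation}\label{eqn:ic}
IC_\lambda=\|Y-\hat\mu_\lambda\|^2+a\,d_\lambda,\qquad L_\lambda=\|\hat\mu_\lambda-\mu\|^2+a\,d_\lambda,
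\end{equation}
and let $\hat\lambda$ minimize $IC_\lambda$. Mallows' $C_p$ has $a=2\sigma^2$, and BIC with known variance has $a=\sigma^2\log n$. The residuals are those of the shrinkage estimator itself, without refitting. The benchmark $L_\lambda$ measures both the loss and the size of the fitted model. The logarithmic form of BIC, which needs no knowledge of $\sigma^2$, is treated in Section 4.

\section{Results for arbitrary designs}
The following two conditions are used throughout.
\begin{itemize}
\item[(c1)] The errors are i.i.d.\ with law $F$, mean zero and variance $\sigma^2\in(0,\infty)$, and are independent of the covariates.
\item[(c2)] $\Lambda$ has $M<\infty$ elements. The functions $P_\lambda$ are convex and do not depend on the errors. The minimizers in (\ref{eqn:min}) exist for every $Y$ and are chosen measurably.
\end{itemize}
Condition (c2) allows adaptive weights computed from the covariates or from an independent sample, but not from $Y$. Convexity is used only through the standard inequality
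\begin{equation}\label{eqn:firm}
\|\hat\mu_\lambda(y)-\hat\mu_\lambda(y')\|^2\le\{\hat\mu_\lambda(y)-\hat\mu_\lambda(y')\}^T(y-y'),
\end{equation}
which follows by adding the optimality conditions at $y$ and $y'$. In particular $\hat\mu_\lambda$ is 1-Lipschitz.

Let $g$ be the density of the absolutely continuous part of $F$, and define
\begin{equation}\label{eqn:delta}
h(x)=E\{\epsilon_1\ind(\epsilon_1>x)\},\qquad \Delta(a)=\int_{-\infty}^\infty\{2h(x)-a\,g(x)\}_+\,dx .
\end{equation}
The function $h$ is nonnegative and integrates to $\sigma^2$, and $h/\sigma^2$ is the zero-bias density of \cite{goldstein97}. The Stein kernel is $\tau=h/g$ on $\{h>0\}$, with $\tau=\infty$ where $g=0$. If $F$ has a density that is positive on $\{h>0\}$, then $\Delta(a)=E\{2\tau(\epsilon_1)-a\}_+$.

\begin{thm}\label{thm:upper} (Oracle inequality) Under (c1) and (c2), for every $n$, $Z$, $\mu$, $a>0$ and $0<\delta<1$,
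\begin{eqnarray*}
&&E\Big\{\Big(1-\frac\delta2\Big)\|\hat\mu_{\hat\lambda}-\mu\|^2+\frac\delta2\,a\,d_{\hat\lambda}\Big\}\\
&\le&\min_{\lambda\in\Lambda}EL_\lambda+\frac2\delta\Big\{a\log M+2n\Delta\big((1-\delta)a\big)\Big\}.
\end{eqnarray*}
\end{thm}

There is no eigenvalue condition, no bound on $p$ and no bound on the size of the fitted models. Each candidate is counted once, however many models it can select. The next theorem shows that the last term is needed for every error law.

\begin{thm}\label{thm:lower} (Lower bounds) Let $F$ be any law as in (c1).
\begin{itemize}
\item[(i)] There are absolute constants $c,C>0$ with the following property. Let $n\ge2$, $a>0$ and $0<\delta<1$ satisfy $n\Delta((1+\delta)a)\ge C\delta^{-4}(a+\sigma^2)\log n$. Then there is a Lasso problem with $n$ observations, at most one nonzero true coefficient and $M=2$, in which
\[
\min_{\lambda\in\Lambda}EL_\lambda\le2(a+\sigma^2),\qquad EL_{\hat\lambda}\ge c\,\delta^2n\Delta\big((1+\delta)a\big).
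\]
\item[(ii)] Let $a>0$ be fixed with $\Delta(a)>0$. There is $c_1=c_1(F,a)>0$ such that, for every $\rho>0$, some sequence of Lasso problems with $O(n)$ columns and $M=2$ has
\[
\min_{\lambda\in\Lambda}EL_\lambda\le\rho n,\qquad P\big(\|\hat\mu_{\hat\lambda}-\mu\|^2\ge c_1n\big)\rightarrow1 .
\]
\end{itemize}
\end{thm}

In (i) the number of columns is unrestricted. In (ii) the constant in $O(n)$ depends on $F$, $a$ and $\rho$.

Call a constant charge $a$ \textit{sufficient} for $F$ if there is $C(F,a)<\infty$ such that
\[
E\|\hat\mu_{\hat\lambda}-\mu\|^2\le C(F,a)\Big\{\min_{\lambda\in\Lambda} EL_\lambda+\log M\Big\}
\]
for all $n$, $Z$, $\mu$ and all families satisfying (c2). Put $a^*(F)=2\,\mathrm{ess\,sup}\,\tau\in(0,\infty]$, where the essential supremum refers to Lebesgue measure.

\begin{cor}\label{cor:min} (Minimal penalty) Under (c1), every $a>a^*(F)$ is sufficient and no $a<a^*(F)$ is sufficient. Moreover $a^*(F)\ge2\sigma^2$, with equality if and only if $F$ is Gaussian.
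\end{cor}

The supremum arises for a simple reason. A projection has the same derivative everywhere, so its optimism depends on $F$ only through $\sigma^2$. A shrinkage estimator can spend a parameter on an observation only when the error falls in a chosen set. It gains most when this is the set where $\tau$ is large.

\section{Ordinary BIC under balanced leverage}
The designs in Theorem \ref{thm:lower} let a few columns act on a single observation. We now exclude this, and restrict the search to $\Lambda_D=\{\lambda\in\Lambda:d_\lambda\le D\}$ for some $D\ge1$. A minimum over an empty set is $+\infty$.
\begin{itemize}
\item[(c3)] There is $\Gamma\ge1$ such that, whenever $d(b)\le D$ and $d(b')\le D$,
\[
n\|Z(b-b')\|_\infty^2\le\Gamma\{d(b)+d(b')\}\|Z(b-b')\|^2 .
\]
\end{itemize}
Thus no leverage in the sum of two models exceeds $\Gamma$ times its nominal average.

In model (\ref{eqn:model}), suppose $|X_{ij}|\le x_{\max}$ and $\|Zv\|^2\ge\kappa(n/K)\|v\|^2$ for all such differences $v=b-b'$. A constant block of $v$ contributes at most $x_{\max}\|v_j\|/\sqrt K$ to an entry of $Zv$, and any other block at most $x_{\max}\|v_j\|$. The Cauchy--Schwarz inequality gives $\|Zv\|_\infty^2\le x_{\max}^2d(v)\|v\|^2/K$. Hence (c3) holds with $\Gamma=\max(1,x_{\max}^2/\kappa)$.

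\begin{thm}\label{thm:lev} Assume (c1)--(c3), let $0<\alpha,\delta<1$, and let $\hat\lambda$ minimize $IC_\lambda$ over $\Lambda_D$. If
\begin{equation}\label{eqn:charge}
a\ge\frac{256\,\Gamma\sigma^2}{\alpha\delta^2}\log\frac{2M\log_2(4D)}{\alpha},
\end{equation}
then with probability at least $1-2\alpha$,
\[
L_{\hat\lambda}\le\frac{1+\delta}{1-\delta}\min_{\lambda\in\Lambda_D}L_\lambda .
\]
\end{thm}

The errors may be discrete, skewed or heavy-tailed, and the required charge is still free of $p$ and logarithmic in $M$.

Now consider the criterion of \cite{lian10} with $C_n=1$, that is,
\begin{equation}\label{eqn:bic}
BIC_\lambda=\log\Big\{\frac1n\|Y-\hat\mu_\lambda\|^2\Big\}+\frac{\pi_\lambda}{n},\qquad \pi_\lambda=d_1\log n+d_2K\log(n/K),
\end{equation}
where $d_1,d_2$ refer to $\hat b_\lambda$. Its benchmark is $L^*_\lambda=\|\hat\mu_\lambda-\mu\|^2+\sigma^2\pi_\lambda$.
\begin{itemize}
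\item[(c4)] $F$ does not change with $n$, $K<n$, $D\le n/\log n$, $\Gamma\log(M\log n)=o(\log(n/K))$, and $\min_{\lambda\in\Lambda_D}L_\lambda^*=o_p(n)$.
\end{itemize}
The requirement on $\Gamma$ and $M$ holds if $\Gamma=O(1)$, $M=n^{o(1)}$ and $K\le n^c$ for some $c<1$.

\begin{thm}\label{thm:bic} Under (c1)--(c4), the minimizer $\hat\lambda$ of (\ref{eqn:bic}) over $\Lambda_D$ satisfies
\[
L^*_{\hat\lambda}\le\{1+o_p(1)\}\min_{\lambda\in\Lambda_D}L^*_\lambda .
\]
\end{thm}

This provides a theory for tuning the initial group Lasso. There every retained block is counted as varying, which does not affect the proof. Suppose that some value in $\Lambda_D$, unknown to the user, retains $O_p(s)$ covariates and has loss $O_p(r_n)$. Under the conditions of Theorem \ref{thm:bic}, the estimator chosen by the ordinary BIC has loss $O_p(r_n+sK\log(n/K))$ and retains $O_p(s+r_n/\{K\log(n/K)\})$ covariates. The number $s$ may diverge.

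The theorem also bears on structure identification. Suppose in addition that $K\ge2$ and that the number of relevant covariates is bounded, and let $\pi_0$ be the complexity of the true structure. Assume that, with probability tending to one, some candidate in $\Lambda_D$ has the true structure and loss $o_p(\pi_0)$. Assume also that every $b$ with $d(b)\le D$ that drops a relevant covariate, or makes a varying coefficient constant, has loss at least a fixed multiple of $n$. Then $L^*_{\hat\lambda}=o_p(n)$ rules out underfitting, and $\pi_{\hat\lambda}-\pi_0=o_p(K\log(n/K))$ rules out an extra varying coefficient. With probability tending to one, the varying coefficients are therefore identified exactly and no relevant covariate is lost. This argument does not exclude spurious nonzero constants.

\section{Examples}
Table \ref{tab:laws} is obtained by direct integration in (\ref{eqn:delta}).

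\begin{table}[ht]
\caption{Stein kernels and minimal penalties. In the normal mixture both components are centered and $\sigma_1<\sigma_2$.\label{tab:laws}}
\vspace{0.1in}
\centering
\small
\begin{tabular}{llll}
\hline\hline
Error law&$\tau(x)$&$a^*(F)$&$\Delta(a)$ for large $a$\\
\hline
Normal&$\sigma^2$&$2\sigma^2$&$0$\\
Uniform&$(3\sigma^2-x^2)/2$&$3\sigma^2$&$0$\\
Normal mixture&increases to $\sigma_2^2$ with $|x|$&$2\sigma_2^2$&$0$\\
Laplace&$\sigma^2/2+\sigma|x|/\sqrt2$&$\infty$&$\sigma^2\exp(1-a/\sigma^2)$\\
Student $t_\nu$, $\nu>2$&$(\nu+x^2)/(\nu-1)$&$\infty$&of order $a^{1-\nu/2}$\\
Any discrete law&$\infty$&$\infty$&$2\sigma^2$\\
\hline
\end{tabular}
\end{table}

For Laplace errors and $a=c\sigma^2\log n$, we have $n\Delta(a)=e\sigma^2n^{1-c}$ for large $n$. If $c>1$ and $\delta$ is small, the last term in Theorem \ref{thm:upper} tends to zero. If $c<1$, Theorem \ref{thm:lower} gives Lasso problems in which $\min_\lambda EL_\lambda=O(\log n)$ while $EL_{\hat\lambda}$ grows like a power of $n$. The charge of the ordinary BIC is thus exactly critical for Laplace errors.

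For $t_\nu$ errors and the charge $\sigma^2\log n$, the worst-case remainder with two candidates is of order $n/(\log n)^{\nu/2-1}$. So no finite number of moments makes this charge safe for all designs, and (c3) cannot be omitted from Theorem \ref{thm:lev}.

\section{Conclusion}
When a criterion is applied to convex shrinkage fits, the charge it needs can be governed by the error law alone, whatever the number of covariates. Over all designs the threshold is twice the supremum of the Stein kernel, and $n\Delta$ measures the cost of charging less. With balanced leverages, a finite variance is enough for the ordinary BIC.

Our results concern a finite grid and penalties that do not depend on the errors. We have not treated minimization over a continuum, adaptive weights computed from the same responses, or the boundary case $a=a^*(F)$.

\section*{Appendix}
The four lemmas used below are stated and proved at the end. We write $KL(F\|G)=\int\log(dF/dG)\,dF$.\\

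\textit{Proof of Theorem \ref{thm:upper}.} Put $a'=(1-\delta)a$, $\eta=\delta/2$ and $f_\lambda=\hat\mu_\lambda-\mu$. As a function of $\epsilon$, $f_\lambda$ is 1-Lipschitz. Its value lies in an affine subspace of dimension at most $d_\lambda$, taken from a fixed finite family. Let $G$ be given by Lemma \ref{lem:kl} with $\theta=a'/2$, and define
\[
W=\max_{\lambda\in\Lambda}\Big[\frac{\eta}{a'}\big\{2\epsilon^Tf_\lambda-\eta\|f_\lambda\|^2\big\}+d_\lambda\log(1-\eta)\Big].
\]
If the errors had law $G$, Lemma \ref{lem:exp} would give $E_Ge^W\le M$. Under $F$ the variable $W$ is integrable, and the variational inequality for relative entropy gives
\[
EW\le\log E_Ge^W+nKL(F\|G)\le\log M+2n\Delta(a')/a' .
\]
We have $-\log(1-\eta)\le\eta(1+\eta)$ because $\eta\le1/2$, and $(1+\eta)a'\le(1-\eta)a$. Therefore
\begin{equation}\label{eqn:opt}
2E\epsilon^Tf_{\hat\lambda}\le\eta E\|f_{\hat\lambda}\|^2+(1-\eta)aEd_{\hat\lambda}+\eta^{-1}\{a\log M+2n\Delta(a')\}.
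\end{equation}
Since $IC_\lambda=\|\epsilon\|^2+L_\lambda-2\epsilon^Tf_\lambda$, every fixed $\lambda$ satisfies
\[
L_{\hat\lambda}-2\epsilon^Tf_{\hat\lambda}\le L_\lambda-2\epsilon^Tf_\lambda .
\]
By (\ref{eqn:firm}), $E\epsilon^Tf_\lambda=E\epsilon^T\{f_\lambda(\epsilon)-f_\lambda(0)\}\ge0$. Taking expectations and using (\ref{eqn:opt}) proves the theorem. $\Box$\\

\textit{Proof of Theorem \ref{thm:lower}.} We first find a set on which fitting the error lowers the criterion. For a Borel set $A$, put $\psi_A(x)=\int_0^x\ind_A(y)dy$. Fubini's theorem gives
\begin{equation}\label{eqn:psi}
E\{2\epsilon_1\psi_A(\epsilon_1)\}=\int_A2h,\qquad E\psi_A^2(\epsilon_1)\le\int_Ah,
\end{equation}
where the second relation uses $\psi_A^2(x)\le x\psi_A(x)$.

Suppose $\Delta((1+\delta)a)>0$. Take $A=\{2h>(1+\delta)ag\}$, with the origin and a Lebesgue null set carrying the singular part of $F$ removed. Then $H=\int_A2h$ satisfies
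\[
\Delta((1+\delta)a)\le H\le2\sigma^2,\qquad aF(A)\le H/(1+\delta)\le(1-\delta/2)H .
\]
Let $A_k$ consist of the $x\in A$ for which the fractional part of $kx$ is at most $\delta/2$. For integrable $\varphi$ we have $\int_{A_k}\varphi\to(\delta/2)\int_A\varphi$. In particular $\psi_{A_k}\to(\delta/2)\psi_A$ pointwise. By (\ref{eqn:psi}) and dominated convergence,
\[
\lim_k\big[E\{2\epsilon_1\psi_{A_k}-\psi_{A_k}^2\}-aF(A_k)\big]\ge\frac\delta2H-\frac{\delta^2}8H-\frac\delta2\Big(1-\frac\delta2\Big)H=\frac{\delta^2H}8 .
\]
These expectations are continuous in the set with respect to the finite measure $F+h\,dx$, since $|\psi_A^2(x)-\psi_{A'}^2(x)|\le2x\psi_{A\triangle A'}(x)$. Fix a large $k$, approximate $A_k$ from inside by a compact set, and take a small closed neighborhood of that set. We obtain a finite union $J$ of disjoint nondegenerate compact intervals, with $0\notin J$, such that $\psi=\psi_J$ and $Q(x)=x^2-\{x-\psi(x)\}^2$ satisfy
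\begin{equation}\label{eqn:gain}
EQ(\epsilon_1)-aF(J)\ge\delta^2H/10,\qquad EQ(\epsilon_1)\le H,\qquad 0\le Q(x)\le x^2 .
\end{equation}

For part (i), put $j_n=\lceil\log_2(2n)\rceil$ and $x_0=8a(j_n+1)$. We distinguish two cases. In both, the problem depends on a parameter $R$, and we fix $R$ large at the end. Limits of expectations are justified by Fatou's lemma, or by dominated convergence with $d_\lambda\le n$ and $\|\hat\mu_\lambda(\mu+\epsilon)-\mu\|\le\|\epsilon\|+\|\hat\mu_\lambda(\mu)-\mu\|$.

\textit{Case 1. $E\{\epsilon_1^2\ind(\epsilon_1^2>x_0)\}\ge\delta^2H/20$.} Let $q_j=P(\epsilon_1^2>2aj)$. There is $1\le j\le j_n+1$ such that $q_{j+1}\ge q_j/2$ or $q_j\le1/(2n)$. Put $\ell=\sqrt{2aj}\le\sqrt{x_0}/2$. Take $Z=I_n$, $\mu=0$ and $\Lambda=\{\ell,R\}$. As $R\to\infty$, $EL_R\to0$ and
\[
IC_R-IC_\ell\to\sum_{i=1}^n\zeta_i,\qquad \zeta_i=(\epsilon_i^2-\ell^2-a)\ind(|\epsilon_i|>\ell).
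\]
We claim that $P(\sum_{i\ge2}\zeta_i\ge0)\ge1/2$. If $q_j\le1/(2n)$, all terms vanish with at least this probability. Otherwise, condition on the set of $i$ with $|\epsilon_i|>\ell$. Each corresponding term is at least $-a$, and is at least $a$ with probability at least $1/2$. Comparison with a symmetric random walk proves the claim.

If $\epsilon_i^2>x_0$, then $\zeta_i>0$, and the loss of $\hat\mu_\ell$ at observation $i$ is at least $\epsilon_i^2/4$. By independence,
\[
\liminf_{R\to\infty}EL_{\hat\lambda}\ge\frac n8E\{\epsilon_1^2\ind(\epsilon_1^2>x_0)\}\ge\frac{n\delta^2H}{160}.
\]

\textit{Case 2. $E\{\epsilon_1^2\ind(\epsilon_1^2>x_0)\}<\delta^2H/20$.} Index the observations from $0$, and put
\[
N=\lfloor n/2\rfloor,\qquad S=\sum_{i=1}^N\{Q(\epsilon_i)-a\ind_J(\epsilon_i)\},\qquad x_1=N\delta^2H/40 .
\]
Replacing $Q(\epsilon_i)$ by $Q(\epsilon_i)\ind(\epsilon_i^2\le x_0)$ can only decrease $S$. By (\ref{eqn:gain}), the new summands have mean at least $\delta^2H/20$ and second moment at most $x_0H+aH\le2x_0H$. If $C$ is large enough, the hypothesis and Chebyshev's inequality give
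\[
P(S\le x_1)\le\frac{3200\,x_0}{N\delta^4H}\le\frac12,\qquad x_1\ge4(a+\sigma^2).
\]
Let $q=P(\epsilon_1\ne0)$ and $m=\lfloor x_1/\{4(\sigma^2+aq)\}\rfloor$, so that $1\le m\le N/80$.

Use a block diagonal design. Observations $0,\ldots,N$ carry the problem of Lemma \ref{lem:lasso}. The next $m$ observations, forming a set $I$, have design $R^{1/4}I_m$ and mean zero. The remaining rows and means are zero. Take $\Lambda=\{1,\sqrt R\}$. On $I$ the two fits are soft thresholding at levels $R^{-1/4}$ and $R^{1/4}$. Put
\[
N_I=\sum_{i\in I}\ind(\epsilon_i\ne0),\qquad T=\sum_{i\in I}\epsilon_i^2+aN_I .
\]
As $R\to\infty$, Lemma \ref{lem:lasso} gives $EL_{\sqrt R}\to\sigma^2+a$ and
\[
\liminf(IC_{\sqrt R}-IC_1)\ge S-aN_I,\qquad \liminf L_1\ge T .
\]
We have $a+2maq\le x_1$. Conditioning on one error in $I$ and applying Markov's inequality to the others shows that $E\{T\ind(aN_I\le x_1)\}\ge ET/2\ge x_1/16$. Since $S$ is independent of the errors in $I$,
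\[
\liminf_{R\to\infty}EL_{\hat\lambda}\ge P(S>x_1)\,E\{T\ind(aN_I\le x_1)\}\ge x_1/32 .
\]
As $H\ge\Delta((1+\delta)a)$, the two cases prove (i).

For part (ii), $\Delta$ is continuous, so $\Delta((1+\delta)a)>0$ for some $\delta\in(0,1)$. Take $J$ as in (\ref{eqn:gain}), and note that $E\psi^2(\epsilon_1)>0$. Fix $N$ so large that $N\delta^2H/10>2a$ and $2(a+\sigma^2)\le\rho(N+1)$. For a large fixed $R$, the problem of Lemma \ref{lem:lasso} satisfies
\begin{eqnarray*}
E\{\|Y-\hat\mu_{\sqrt R}\|^2-\|Y-\hat\mu_1\|^2-ae_1\}&>&0,\\
E\{\|\hat\mu_{\sqrt R}-\mu\|^2+ae_{\sqrt R}\}&\le&2(a+\sigma^2),\\
E\|\hat\mu_1-\mu\|^2&\ge&(N/2)E\psi^2(\epsilon_1),
\end{eqnarray*}
where $e_\lambda\ge d_\lambda$ is defined before that lemma. Form a block diagonal design from $\lfloor n/(N+1)\rfloor$ copies, padded with zero rows. It has $O(n)$ columns and $EL_{\sqrt R}\le\rho n$. By the law of large numbers, with probability tending to one, $\hat\lambda=1$ and the loss is at least $nE\psi^2(\epsilon_1)/5$. $\Box$\\

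\textit{Proof of Corollary \ref{cor:min}.} By definition, $\Delta(a)=0$ if and only if $a\ge a^*(F)$. The first assertion follows from Theorem \ref{thm:upper} with small $\delta$ and Theorem \ref{thm:lower}(ii) with small $\rho$. Since $\Delta(a)\ge2\sigma^2-a$, we have $a^*(F)\ge2\sigma^2$.

If equality holds, then $h\le\sigma^2g$ almost everywhere. Integration shows that $\int g=1$ and $h=\sigma^2g$ almost everywhere. Hence $h$ is absolutely continuous with $h'=-xg=-xh/\sigma^2$, and $F$ is Gaussian. Conversely, $h=\sigma^2g$ for a Gaussian law. $\Box$\\

\textit{Proof of Theorem \ref{thm:lev}.} Let the nonrandom vector $\bar b$ minimize $\|Zb-\mu\|^2+a\,d(b)$ subject to $d(b)\le D$. Denote the minimum by $\bar L$, and put $\bar d=d(\bar b)$ and $f_\lambda=Z(\hat b_\lambda-\bar b)$. Note that $\bar L\le L_\lambda$ for $\lambda\in\Lambda_D$.

For each $\lambda$ and each $k\in\{1,2,4,\ldots\}$ with $k\le2D$, consider the set of errors on which $d_\lambda\le D$ and $k\le d_\lambda+\bar d<2k$. By (\ref{eqn:firm}) and (c3), Lemma \ref{lem:lev} applies to $f_\lambda$ on this set with $H=4\Gamma k$. Take $\eta=\delta/8$ and $\ell=\log\{2M\log_2(4D)/\alpha\}$. Apply Markov's inequality and a union bound over $\lambda$, $k$ and the two signs. With probability at least $1-2\alpha$, all $\lambda\in\Lambda_D$ satisfy
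\[
|\epsilon^Tf_\lambda|\le\eta\|f_\lambda\|^2+\frac{8\Gamma\sigma^2\ell}{\eta\alpha}(d_\lambda+\bar d)\le2\eta(L_\lambda+\bar L)\le4\eta L_\lambda .
\]
The second step uses (\ref{eqn:charge}). The case $d_\lambda+\bar d=0$ is included, because then $f_\lambda=0$.

With $S_0=\|\epsilon\|^2-2\epsilon^T(Z\bar b-\mu)$, which does not depend on $\lambda$, this says
\begin{equation}\label{eqn:unif}
\big|\,\|Y-\hat\mu_\lambda\|^2-S_0-\|\hat\mu_\lambda-\mu\|^2\big|\le\delta L_\lambda,\qquad\lambda\in\Lambda_D .
\end{equation}
Thus $(1-\delta)L_{\hat\lambda}\le IC_{\hat\lambda}-S_0\le IC_\lambda-S_0\le(1+\delta)L_\lambda$ for all $\lambda\in\Lambda_D$. $\Box$\\

\textit{Proof of Theorem \ref{thm:bic}.} Take $a=\sigma^2\log(n/K)$, so that $L_\lambda\le L^*_\lambda$. By (c4), condition (\ref{eqn:charge}) holds for some $\alpha=\alpha_n\to0$ and $\delta=\delta_n\to0$. Hence, with probability tending to one, (\ref{eqn:unif}) holds with right side $\delta_nL^*_\lambda$. Also $\|Z\bar b-\mu\|^2\le\min_{\Lambda_D}L^*_\lambda=o_p(n)$, so $S_0/(n\sigma^2)\to1$ in probability.

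Put $z_\lambda=\|Y-\hat\mu_\lambda\|^2/S_0-1$. The criterion differs by a constant from
\[
T_\lambda=\log(1+z_\lambda)+\pi_\lambda/n .
\]
On $\Lambda_D$ we have $\pi_\lambda\le D\log n\le n$, so (\ref{eqn:unif}) gives $\min_{\Lambda_D}z_\lambda\ge-o_p(1)$. If $\lambda^*$ minimizes $L^*_\lambda$ over $\Lambda_D$, then $z_{\lambda^*}=o_p(1)$ and $T_{\lambda^*}=o_p(1)$. From $T_{\hat\lambda}\le T_{\lambda^*}$ we get $z_{\hat\lambda}=o_p(1)$ as well. Expanding the logarithm and using (\ref{eqn:unif}) again gives $n\sigma^2T_\lambda=\{1+o_p(1)\}L^*_\lambda$ at both $\hat\lambda$ and $\lambda^*$. The result follows. $\Box$\\

For a centered law $G$, write $h_G(x)=\int_{(x,\infty)}y\,G(dy)$. Let $\mathcal G_\theta$ be the class of nondegenerate centered laws with $h_G(x)dx\le\theta\,G(dx)$ as measures. The first lemma bounds the distance from $F$ to this class.

\begin{lem}\label{lem:kl} For every $F$ as in (c1) and every $\theta>0$, there is $G\in\mathcal G_\theta$ with $KL(F\|G)\le\Delta(2\theta)/\theta$.
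\end{lem}
\textit{Proof.} Let $\ell=(h/\theta-g)_+$, so that $\int\ell=\Delta(2\theta)/(2\theta)$. Set $\ell/h=0$ where $h=0$; then $0\le\ell/h\le1/\theta$. Define
\[
w(x)=\exp\Big\{-\int_0^x\frac{y\,\ell(y)}{h(y)}dy\Big\}\in(0,1],\qquad \nu(dx)=w(x)\{F(dx)+\ell(x)dx\}.
\]
The function $w$ is locally Lipschitz and $dh=-xF(dx)$. The product rule gives $d(wh)=-x\,\nu(dx)$. Since $wh$ vanishes at $\pm\infty$, the measure $\nu$ has a finite first moment, is centered, and satisfies $\int_{(x,\infty)}y\,\nu(dy)=w(x)h(x)$. Moreover
\[
\theta\,\nu(dx)\ge\theta w(g+\ell)dx\ge wh\,dx .
\]
Thus $G=\nu/\nu(R)$ belongs to $\mathcal G_\theta$.

We have $\nu(R)\le1+\int\ell$ and $dF/dG\le\nu(R)/w$. Therefore
\[
KL(F\|G)\le\int\ell+\int_0^\infty yP(\epsilon_1>y)\frac{\ell(y)}{h(y)}dy+\int_{-\infty}^0|y|P(\epsilon_1<y)\frac{\ell(y)}{h(y)}dy .
\]
For $y>0$, $h(y)\ge yP(\epsilon_1>y)$. For $y<0$, $h(y)=E\{|\epsilon_1|\ind(\epsilon_1\le y)\}\ge|y|P(\epsilon_1<y)$. The right side is thus at most $2\int\ell$. $\Box$\\

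The next proof writes $G$ as a moment measure \citep{cordero15}. The link between moment measures and Stein kernels is due to \cite{fathi19}. For Gaussian $G$, the change of variables is the classical one of \cite{ramer74}.

\begin{lem}\label{lem:exp} Let $\xi\in R^n$ have i.i.d.\ entries with law $G\in\mathcal G_\theta$. Let $f:R^n\to R^n$ be 1-Lipschitz and let $d$ be a Borel function. Suppose that each $f(x)$ lies in an affine subspace of dimension at most $d(x)$, taken from a fixed finite family. Then for $0<\eta<1$,
\[
E\Big[(1-\eta)^{d(\xi)}\exp\Big\{\frac\eta\theta\xi^Tf(\xi)-\frac{\eta^2}{2\theta}\|f(\xi)\|^2\Big\}\Big]\le1 .
\]
\end{lem}
\textit{Proof.} We first construct a probability density $e^{-V}$ on the line such that $V'$ is $\theta$-Lipschitz and carries this density to $G$.

Let $q$ be the quantile function of $G$, and let $I(v)=\int_v^1q$. The function $I$ is positive on $(0,1)$ and tends to zero at both ends. Writing $G$ also for the distribution function, we have $h_G(x)=I(G(x))$. Let $u(v)=\int_{1/2}^vdr/I(r)$, with inverse $v(u)$.

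For $v_1<v_2$, let $A$ be the interval $(q(v_1),q(v_2))$ with the atoms of $G$ removed. If $q(r)\in A$, then $v_1<r<v_2$ and $G(q(r))=r$. Hence
\[
q(v_2)-q(v_1)\le\theta\int_A\frac{G(dx)}{h_G(x)}\le\theta\int_{v_1}^{v_2}\frac{dr}{I(r)}=\theta\{u(v_2)-u(v_1)\}.
\]
So $q(v(u))$ is $\theta$-Lipschitz. Put $V(u)=-\log I(v(u))$. Then $v'=e^{-V}$ and $V'(u)=q(v(u))$. The domain of $V$ is the whole line, because $V$ tends to infinity at its ends while $V'$ is Lipschitz. Under the density $e^{-V}$, the variable $v(u)$ is uniform, so $V'(u)$ has law $G$.

For $u\in R^n$, put $\mathbf V(u)=\sum_iV(u_i)$, $\tilde f(u)=f(\nabla\mathbf V(u))$ and
\[
T(u)=u-(\eta/\theta)\tilde f(u).
\]
The map $(\eta/\theta)\tilde f$ is $\eta$-Lipschitz, so $T$ is a bi-Lipschitz bijection of $R^n$.

The derivative of a Lipschitz map vanishes almost everywhere on each level set. Apply this to the component of $\tilde f$ orthogonal to each subspace of the family. It follows that $\nabla\tilde f(u)$ has rank at most $d=d(\nabla\mathbf V(u))$ almost everywhere. Thus $(\eta/\theta)\nabla\tilde f$ has at most $d$ nonzero eigenvalues, each of modulus at most $\eta$, and $|\det\nabla T|\ge(1-\eta)^d$. Since $\nabla\mathbf V$ is $\theta$-Lipschitz,
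\[
\mathbf V(T(u))\le\mathbf V(u)-\frac\eta\theta\nabla\mathbf V(u)^T\tilde f(u)+\frac{\eta^2}{2\theta}\|\tilde f(u)\|^2 .
\]
Inserting both bounds in $\int e^{-\mathbf V(T(u))}|\det\nabla T(u)|du=1$ proves the lemma. $\Box$\\

For a Lasso problem with columns $Z_j$, the residual $r$ is the projection of $Y$ onto $\{r:|Z_j^Tr|\le\lambda\mbox{ for all }j\}$. Only columns whose constraint is tight can be active \citep{tibtaylor12}. Let $e_\lambda$ be the rank of the tight columns. Our convention on solutions gives $d_\lambda\le e_\lambda$.

\begin{lem}\label{lem:lasso} Let $J$ be a nonempty finite union of disjoint nondegenerate compact intervals with $0\notin J$. Let $\psi=\psi_J$ and $N\ge1$. For each $R>1$ there is a Lasso problem with observations $0,\ldots,N$ and mean $\mu=(R,0,\ldots,0)^T$, which is a multiple of one column. The number of columns does not depend on $R$, and for each fixed $\epsilon$, as $R\to\infty$:
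\begin{itemize}
\item[(i)] $\hat\mu_1-\mu\to(\epsilon_0,\psi(\epsilon_1),\ldots,\psi(\epsilon_N))^T$, and eventually $e_1\le1+\sum_{i=1}^N\ind_J(\epsilon_i)$;
\item[(ii)] $\hat\mu_{\sqrt R}-\mu\to(\epsilon_0,0,\ldots,0)^T$, and eventually $d_{\sqrt R}=e_{\sqrt R}=1$.
\end{itemize}
\end{lem}
\textit{Proof.} Let $\mathcal V$ be the finite set of values that $\psi$ takes outside $J$; it contains $0$. On each interval $I$ of $J$, the function $x-\psi(x)$ is constant. Let $\phi$ be the piecewise linear function with $\phi(0)=0$ whose slope on $\psi(I)$ is this constant. The slopes are strictly increasing and have the sign of the points of $I$. So $\phi$ is convex, and positive away from zero.

Put $\phi^*(r)=\max_{v\in\mathcal V}\{vr-\phi(v)\}\ge0$. At $r=x-\psi(x)$, the maximum is attained only at $\psi(x)$ if $x\notin J$, and exactly at the two ends of $\psi(I)$ if $x\in I$. In both cases $\psi(x)\in\partial\phi^*(r)$. Hence
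\begin{equation}\label{eqn:prox}
x-\psi(x)=\arg\min_r\{\phi^*(r)+(x-r)^2/2\}.
\end{equation}

Let $C_R=R^{1/4}$. For each $v\in\mathcal V^N$, put $c_v=\sum_i\phi(v_i)$ and take the column $(R,v^T)^T/(C_R+c_v)$. Write the residual as $(r_0,r^T)^T$, and let $\epsilon'=(\epsilon_1,\ldots,\epsilon_N)^T$.

For (i), put $r_0=(C_R+z)/R$. The constraints become
\[
-2C_R-c_v\le z+v^Tr\le c_v,\qquad v\in\mathcal V^N .
\]
Up to a constant, half the squared distance to $Y$ equals
\[
-z\Big(1+\frac{\epsilon_0}R-\frac{C_R}{R^2}\Big)+\frac{z^2}{2R^2}+\frac12\|\epsilon'-r\|^2 .
\]
Ignore the lower constraints for the moment. The upper ones say $z\le-\Phi(r)$, where $\Phi(r)=\sum_i\phi^*(r_i)\ge0$. For large $R$ the objective is decreasing in $z\le0$. So $z=-\Phi(r)$, and $r$ minimizes
\[
\{1+o(1)\}\Phi(r)+\frac{\Phi(r)^2}{2R^2}+\frac12\|\epsilon'-r\|^2 .
\]
These strongly convex functions converge pointwise, so their minimizers converge. By (\ref{eqn:prox}), $r_i\to\epsilon_i-\psi(\epsilon_i)$. Since $(z,r)$ stays bounded and $C_R\to\infty$, the lower constraints are eventually slack, and we have found the residual. Also $r_0\to0$, which gives the limit of the fit.

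A column is tight exactly when each $v_i$ attains the maximum defining $\phi^*(r_i)$. For large $R$, this leaves one choice of $v_i$ if $\epsilon_i\notin J$ and at most two otherwise. The bound on $e_1$ follows.

For (ii), let $\lambda=\sqrt R$ and use only the column $v=0$, with residual $r_0=\lambda C_R/R=R^{-1/4}$ and $r=\epsilon'$. For large $R$ its coefficient is positive and its constraint is tight. For $v\ne0$ we have $c_v>0$, so eventually $|\lambda C_R+v^T\epsilon'|<\lambda(C_R+c_v)$. The optimality conditions therefore hold with exactly one tight column. $\Box$\\

The last lemma uses the insensitivity of the fit to single observations, as do bounds based on algorithmic stability \citep{bousquet02,bousquet20}. Its proof combines a second change of variables with a weighted form of the inequality of \cite{daniels45}.

\begin{lem}\label{lem:lev} Assume (c1) and let $0<\alpha<1$. On an enlarged probability space there is an event $\mathcal E$, with $P(\mathcal E)\ge1-\alpha$, that has the following property. Let $\mathcal A\subset R^n$ be a Borel set, and let $f:\mathcal A\to R^n$ satisfy
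\[
\|f(x)-f(x')\|^2\le\{f(x)-f(x')\}^T(x-x').
\]
Suppose $n\|w\|_\infty^2\le H\|w\|^2$ whenever $w$ is a value of $f$ or a difference of two values. Then for $0<\eta<1$, $\gamma=\eta\alpha/(2\sigma^2H)$ and either sign,
\[
E\big[\ind_{\mathcal E}\ind_{\mathcal A}(\epsilon)\exp\{\pm\gamma\epsilon^Tf(\epsilon)-\gamma\eta\|f(\epsilon)\|^2\}\big]\le1 .
\]
\end{lem}
\textit{Proof.} Every centered law is a mixture of centered laws supported on at most two points \citep[Chapter 14]{kallenberg02}. Draw the mixture components independently for $i=1,\ldots,n$, and condition on them. For $i$ in a set $I$, the error takes the values $x_i^+>0$ and $-x_i^-<0$, and has variance $x_i^+x_i^-$. The other errors are zero. Note that $E\sum_{i\in I}x_i^+x_i^-=n\sigma^2$.

Let $U_i$, $i\in I$, be independent with densities
\[
\frac{x_i^+x_i^-}{x_i^++x_i^-}\exp\{-\max(x_i^+u,-x_i^-u)\},
\]
and write $e^{-\mathbf V}$ for their joint density. Define $x(u)\in R^n$ to have entries $x_i^+$ if $u_i>0$, $-x_i^-$ if $u_i\le0$, and zero outside $I$. Then $x(U)$ has the conditional law of $\epsilon$, so we take $\epsilon=x(U)$. The restriction of $x(u)$ to $I$ is a subgradient of the convex function $\mathbf V$. Put
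\[
N_u(\rho)=\sum_{i\in I}(x_i^++x_i^-)\ind(|u_i|\le\rho),
\]
and let $\mathcal E$ be the event that $N_U(\rho)\le2n\sigma^2\rho/\alpha$ for all $\rho>0$.

As $\rho$ decreases, the processes $\ind(|U_i|\le\rho)/P(|U_i|\le\rho)$ are independent martingales with mean one. Also $P(|U_i|\le\rho)\le2\rho x_i^+x_i^-/(x_i^++x_i^-)$. Hence $N_U(\rho)/\rho$ is dominated by a nonnegative martingale with mean $2\sum_Ix_i^+x_i^-$. Doob's inequality, followed by averaging over the mixture components, gives $P(\mathcal E)\ge1-\alpha$.

Let $\mathcal D$ be the set of $u$ that satisfy the inequalities defining $\mathcal E$ and have $x(u)\in\mathcal A$. Let $u\in\mathcal D$, and let $w$ be a value of $f$ or a difference of two values. A shift of $u$ by $\mp\gamma w_I$ can change $x_i(u)$ only if $|u_i|\le\gamma\|w\|_\infty$. Therefore
\begin{equation}\label{eqn:shift}
|w^T\{x(u)-x(u\mp\gamma w_I)\}|\le\|w\|_\infty N_u(\gamma\|w\|_\infty)\le\eta\|w\|^2 .
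\end{equation}

Define $T(u)=u\mp\gamma f(x(u))_I$ on $\mathcal D$. Suppose $T(u)=T(u')$, and put $w=f(x(u))-f(x(u'))$. Then $u'=u\mp\gamma w_I$. The assumption on $f$ and (\ref{eqn:shift}) give $\|w\|^2\le\eta\|w\|^2$, so $w=0$ and $u=u'$. Thus $T$ is injective. It is a translation on each orthant, so $\int_{\mathcal D}e^{-\mathbf V(T(u))}du\le1$.

Finally, with $f=f(x(u))$, convexity and (\ref{eqn:shift}) give
\[
\mathbf V(T(u))\le\mathbf V(u)\mp\gamma\,x(T(u))^Tf\le\mathbf V(u)\mp\gamma\,x(u)^Tf+\gamma\eta\|f\|^2 .
\]
This proves the inequality conditionally on the mixture components, and averaging completes the proof. $\Box$

\end{document}
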